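\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[colorlinks]{hyperref}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\varepsilon}
\newcommand{\assign}{\leftarrow}
\newcommand{\xold}{x^{\mathrm{old}}}
\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\rea}{$(\gamma+1)$~REA\xspace}
\newcommand{\leadingones}{\textsc{LeadingOnes}\xspace}
\newcommand{\Process}{\textup{\textsc{Process}}}
\newcommand{\Refine}{\textup{\textsc{Refine}}}
\newcommand{\Locate}{\textup{\textsc{Locate}}}

\begin{document}

\title{Optimal Re-Optimization of LeadingOnes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doerr, Doerr, and Neumann (GECCO 2019) showed that an evolutionary algorithm with a diversity mechanism re-optimizes LeadingOnes in expected time $O(\gamma\delta n)$ when the new optimum has Hamming distance $\delta$ from the old solution and a bound $\gamma\ge\delta$ is known. We determine the best possible re-optimization time for all $n$ and $\delta$. It is
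\[
\Theta\left(n+n\log\frac{\log(2n)}{\log(2n/\delta)}\right).
\]
In particular, for every constant $\eps>0$, a linear number of evaluations suffices even when $n^{1-\eps}$ bits of the optimum have changed. The upper bound is attained by an unbiased algorithm that recombines at most three search points at a time and needs no estimate of~$\delta$. The lower bound holds for all black-box algorithms, and already for uniformly random perturbations.

We also settle the case of unbiased algorithms that use mutation only. Here the optimal time is $\Theta(\delta n)$, and it is attained by the $(1+1)$ evolutionary algorithm with strict selection.
\end{abstract}

\sloppy
\section{Introduction}

Optimization problems often come in series, with each instance differing only a little from the one before. It is then natural to give the solution of the last instance to the heuristic that has to solve the next. How much time this can save is not obvious, because a solution that is close to the new optimum may have a very poor new fitness.

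Doerr, Doerr, and Neumann~\cite{DDN19} studied this question on the \leadingones problem. They showed that the \oea can need $\Omega(n^2)$ evaluations even when the old solution $\xold$ is a neighbor of the optimum. As a remedy they proposed the \rea, which keeps one solution for each distance from $\xold$ up to a radius~$\gamma$. Their main theorem states that, for $i\le\gamma+1$, this algorithm reaches the best fitness available within distance $i$ of $\xold$ in expected time at most $2e(\gamma+1)in$. If the optimum has distance $\delta$ and the radius is chosen perfectly, this is $O(\delta^2n)$. If the radius is slightly too small, the time can be quadratic in~$n$.

Bulanova, Buzdalova, and Doerr~\cite{BBD22} adapted the \rea to frequent random changes and evaluated it experimentally. Antipov, Buzdalov, and Doerr~\cite{ABD20} proposed to study the black-box complexity of optimization from a good starting point, and did so for \textsc{OneMax}. For \leadingones, the black-box complexity has been studied without a starting point. It is $\Theta(n^2)$ for unary unbiased algorithms~\cite{LW12}. Binary unbiased operators allow a time of $O(n\log n)$~\cite{DJK11} and ternary ones a time of $O(n\log n/\log\log n)$~\cite{DW12}. Afshani, Agrawal, Doerr, Doerr, Larsen, and Mehlhorn~\cite{AAD19} proved that the unrestricted complexity is $\Theta(n\log\log n)$. To our knowledge, the best guarantee for re-optimization was therefore $O(n\min\{\delta^2,\log\log n\})$, where the second term is obtained by discarding $\xold$. This guarantee is linear only for bounded $\delta$. The lower bounds of~\cite{DDN19} concern two particular algorithms.

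In this work we determine the complexity of the re-optimization problem. Let
\[
\Lambda(n,i):=1+\log\frac{\log(2n)}{\log(2n/i)}\qquad(1\le i\le n),
\]
where $\log$ is the binary logarithm. We give a ternary unbiased algorithm that, for all $i$ simultaneously, reaches the best fitness within distance $i$ of $\xold$ in expected time $O(n\Lambda(n,i))$. The factor $(\gamma+1)i$ of~\cite{DDN19} is thus replaced by a factor that is bounded for $i\le n^{1-\eps}$ and is always $O(\log\log n)$. No radius has to be chosen.

We then prove that every black-box algorithm needs $\Omega(n\Lambda(n,\delta))$ evaluations. Hence linear time is possible exactly when $\delta\le n^{1-\Omega(1)}$, and the old solution saves more than a constant factor exactly when $\log(2n/\delta)=(\log n)^{1-o(1)}$. For $\delta=n$ we recover the bound of~\cite{AAD19}.

Our algorithm is tailored to \leadingones, whereas the \rea is a general-purpose heuristic based on mutation. We therefore also ask what mutation alone can achieve. We show that the \oea needs an expected number of at most $e^2\delta n$ evaluations if it rejects offspring of equal fitness, and that no unary unbiased algorithm is asymptotically faster.

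Several of our tools come from earlier work. Candidate sets, their reduction by random subsets, and a hierarchy of levels whose sizes are repeatedly squared are taken from~\cite{AAD19}. Learning several positions in parallel goes back to~\cite{DW12}, and encoding sets by search points to~\cite{DJK11,DW12}. What is new in the upper bound is a top-down use of the hierarchy, which skips all lower levels wherever $\xold$ is still correct. In the lower bound we use the description of the consistent permutations from~\cite{AAD19}, but not the potential function argument given there. We replace it by an exchange argument and a charging of evaluations over many scales. The charging is similar in spirit to the one of P\u{a}tra\c{s}cu and Demaine~\cite{PD06} for data structures.

Section~\ref{sec:algo} describes the setting and the algorithm. Section~\ref{sec:LO} contains the matching upper and lower bounds. Section~\ref{sec:mutation} treats mutation-based algorithms, and Section~\ref{sec:conclusions} concludes.

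\section{The Hierarchical Re-Optimization Algorithm}
\label{sec:algo}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge16$. For $z\in\{0,1\}^n$ and a permutation $\sigma$ of $[n]$, the \leadingones function $f=f_{z,\sigma}$ is given by
\[
f(x)=\max\{j\in\{0,\dots,n\}\mid x_{\sigma(k)}=z_{\sigma(k)}\text{ for all }k\in[j]\}.
\]
We say that the position $\sigma(j)$ has \emph{rank} $j$. For $S\subseteq[n]$, the string $x\oplus S$ arises from $x$ by flipping the positions in~$S$.

As in~\cite{DDN19}, all that is handed over from the previous instance is a solution $\xold$. The algorithm knows $\xold$ and $f(\xold)$, but neither $z$ nor $\sigma$. Time is the number of further evaluations of~$f$. Let
\[
D:=\{j\in[n]\mid \xold_{\sigma(j)}\ne z_{\sigma(j)}\}=\{r_1<\dots<r_\delta\}
\]
be the set of \emph{wrong ranks}, so that $\delta$ is the Hamming distance $H(\xold,z)$. Put $r_{\delta+1}:=n+1$. For $i\in[\delta]$, let $T_i$ be the time until a solution is evaluated whose fitness is at least
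\[
\max\{f(y)\mid H(y,\xold)\le i\}=r_{i+1}-1.
\]
This is the quantity bounded in~\cite[Theorem~1]{DDN19}, and $T_\delta$ is the time to find the optimum.

An \emph{unrestricted} algorithm may evaluate any search point~\cite{DJW06}. A \emph{$k$-ary unbiased} algorithm~\cite{LW12} creates each new search point by applying a randomized operator to at most $k$ earlier ones, among which we count $\xold$. The operator must be invariant under the automorphisms of the hypercube. The choice of the operator and of the parents may depend on the fitness values seen and on earlier such choices, but not on the bits of the search points.

\textbf{Candidate sets.} Our Hierarchical Re-Optimization Algorithm (HRA) stores a current solution $x$ and, for each rank $j$, a set $C_j$ that contains $\sigma(j)$. These sets only shrink. We write $P_j:=C_1\cup\dots\cup C_j$ for the union of their current values, and $P_0:=\emptyset$.

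A set is \emph{$j$-clean} if it contains none of $\sigma(1),\dots,\sigma(j-1)$. If $f(x)\ge j-1$ and $S$ is $j$-clean, then
\begin{equation}\label{eq:test}
\sigma(j)\in S\iff\text{exactly one of $f(x)$ and $f(x\oplus S)$ equals $j-1$.}
\end{equation}
We use this test, which costs one evaluation, in two ways. Applied to the $j$-clean set $[n]\setminus P_{j-1}$, it decides whether $\sigma(j)\in P_{j-1}$. It also allows us to \emph{halve} a $j$-clean set $C_j$. For this we choose a uniformly random $S\subseteq C_j$ of size $\lfloor|C_j|/2\rfloor$ and replace $C_j$ by whichever of $S$ and $C_j\setminus S$ contains~$\sigma(j)$.

\textbf{Blocks.} Let
\[
\lambda:=\lceil\log n\rceil,\qquad m_0:=\lambda^2,\qquad m_{\ell+1}:=m_\ell^2,\qquad \kappa:=\lceil5\log m_0\rceil,
\]
and let $L$ be minimal with $m_L\ge n$. Both $L$ and $\kappa$ are $O(\log\log n)$, and $\lambda$ halvings reduce $C_j$ to $\{\sigma(j)\}$. For $0\le\ell\le L$ we cut the ranks into consecutive intervals of length $m_\ell$, of which the last may be shorter. These are the \emph{blocks of level $\ell$}. They form a tree with root $[n]$, in which the children of a block are the blocks of the next lower level that it contains.

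\begin{algorithm2e}[t]
\small
\SetKwProg{Proc}{Procedure}{}{}
\textbf{Input:} Solution $\xold$\;
\textbf{Initialization:} $x\assign\xold$ and $C_j\assign[n]$ for all $j\in[n]$\;
\textbf{Optimization:} Call $\Process([n])$, and stop as soon as $f(x)=n$\;
\Proc{$\Process(I)$}{
  \uIf{$f(x)\ge\max I$}{$\Refine(I)$\;}
  \uElseIf{$I$ has level at least $1$}{
    \lFor{each child $I'$ of $I$, from left to right}{$\Process(I')$}
    $\Refine(I)$\;
  }
  \Else{
    \For(\tcp*[f]{scan of $I$}){$j\in I$ in increasing order}{
      \lIf{$f(x)=j-1$ and fewer than $\lfloor n/\lambda\rfloor$ repairs were made}{$\Locate(j,\lambda)$}
      \lElse{$\Locate(j,\kappa)$}
      \lIf{$f(x)=j-1$}{$x\assign x\oplus C_j$ (a \emph{repair})}
    }
  }
}
\Proc{$\Refine(I)$}{
  $A\assign I$, $m\assign|I|$\;
  \While{$|A|>\sqrt m$ and fewer than $40m$ rounds of this loop were made}{
    $U\assign[n]\setminus\bigcup\{C_k\mid k\le\max I,\ k\notin A\}$\;
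    Put each element of $U$ into a new set $S$ independently with probability $1/|A|$\;
    $j\assign f(x\oplus S)+1$\;
    \If{$j\in A$}{
      $C_j\assign C_j\cap S$ (a \emph{hit} of $j$)\;
      \lIf{this is the tenth hit of $j$ in this call}{$A\assign A\setminus\{j\}$}
    }
  }
  \lFor{$j\in A$ in increasing order}{$\Locate(j,\lambda)$}
}
\Proc{$\Locate(j,h)$}{
  $k\assign j$\;
  \lWhile{$\sigma(j)\in P_{j-1}$}{$k\assign k-1$, then halve $C_k$ $\lambda$ times (a \emph{backward step})}
  $C_j\assign C_j\setminus P_{j-1}$, then halve $C_j$ $h$ times\;
}
\caption{The HRA for re-optimizing a \leadingones function $f$.}
\label{alg:hra}
\end{algorithm2e}

The HRA is given in Algorithm~\ref{alg:hra}. To correct a wrong rank $j$, it has to flip $\sigma(j)$ without flipping a position of smaller rank, and it does so by avoiding $P_{j-1}$. This works if the sets $C_k$, $k<j$, are small enough not to contain $\sigma(j)$. The further $k$ lies behind the current rank, the smaller we make~$C_k$.

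The procedure \Refine{} shrinks the candidate sets of a block of $m$ ranks. A hit gains $\Omega(\log m)$ bits of information, and a constant number of hits per rank suffices, whatever was known about these ranks before. The procedure requires that $x$ is correct on the whole block. When starting from scratch, this has to be arranged by first working through all lower levels. When re-optimizing, it comes for free in every block without a wrong rank.

\section{Re-Optimizing \texorpdfstring{\leadingones}{LeadingOnes}}
\label{sec:LO}

If the wrong ranks are spread evenly, then most blocks much shorter than $n/\delta$ contain none of them, while longer blocks do. There are roughly $\Lambda(n,\delta)$ levels between the block lengths $n/\delta$ and $n$. We show that the HRA pays $O(n)$ evaluations for each of these levels and $O(n)$ for everything else, and that no algorithm can avoid this cost.

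\textbf{Summary of the results.} Theorem~\ref{thm:upper} gives the upper bound and Theorem~\ref{thm:lower} the lower bound. The function $\Lambda(n,\cdot)$ is increasing, and $\Lambda(n,n)=O(\Lambda(n,\lfloor n/2\rfloor))$. The two theorems therefore imply that for every $\delta\in[n]$, the best possible worst-case expected time on the instances with $H(\xold,z)\le\delta$ is $\Theta(n\Lambda(n,\delta))$. This holds for unrestricted algorithms and for $k$-ary unbiased algorithms with any $k\ge3$. All implicit constants in the two bounds are absolute.

\subsection{Upper Bound for LeadingOnes}

\begin{theorem}\label{thm:upper}
The HRA can be implemented as a ternary unbiased algorithm such that, for every \leadingones function $f_{z,\sigma}$, every $\xold\in\{0,1\}^n$, and every $i\in[H(\xold,z)]$,
\[
\E[T_i]=O(n\Lambda(n,i)).
\]
In particular, if $H(\xold,z)\le n^{1-\eps}$ with $0<\eps\le1$, then the expected re-optimization time is $O(n\log(2/\eps))$.
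\end{theorem}

We fix the instance and first check that the algorithm is well defined. We say that a rank $k$ is \emph{settled at level $\ell$} at the moment when, in the scan or the refinement of its block of level $\ell$, it receives its tenth hit or a call $\Locate(k,\cdot)$ ends. This happens at most once for each level. The following statements hold by induction over the run.
\begin{enumerate}
\item[(I1)] We always have $\sigma(k)\in C_k$. Once $k$ has been settled at some level, $C_k$ is $k$-clean.
\item[(I2)] When $\Process(I)$ is called, $f(x)\ge\min I-1$ and all ranks below $\min I$ have been settled. When it returns, $f(x)\ge\max I$ and all ranks in $I$ have been settled at the level of~$I$.
\item[(I3)] When $\Refine(I)$ is called, $f(x)\ge\max I$. When $\Locate(j,\cdot)$ is called, $f(x)\ge j-1$ and all ranks below $j$ have been settled.
\end{enumerate}
Indeed, by (I1) and (I3), all tests in \Locate{} satisfy the assumptions of~\eqref{eq:test}. Its loop ends at the latest when $C_1,\dots,C_{j-1}$ are singletons, and $C_j\setminus P_{j-1}$ is then $j$-clean and contains $\sigma(j)$. A repair thus raises $f(x)$ from $j-1$ to at least~$j$. In \Refine{}, the set $S$ avoids $\sigma(k)$ for all $k\le\max I$ outside $A$. A hit therefore occurs if and only if $S$ contains a position with rank in $A$, and the rank $j$ that is hit is the smallest rank in $S$. So $S$ is $j$-clean and contains $\sigma(j)$. The remaining claims follow from the order of the calls.

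Since the algorithm stops when $f(x)=n$, statement (I3) also shows that only blocks with $\max I<n$ are refined. These have a level $\ell<L$ and the full length~$m_\ell$.

The algorithm is delayed when a candidate set contains the position of a later rank. For $k<j<k+m_\ell^2$, we call $(k,j,\ell)$ a \emph{conflict} if $k$ is settled at level $\ell$ during the run and $\sigma(j)\in C_k$ at that moment.

\begin{lemma}\label{lem:conflict}
\begin{enumerate}
\item Each triple $(k,j,\ell)$ is a conflict with probability at most $m_\ell^{-5}$.
\item Consider a moment in the scan or refinement of a block $I$ of level $\ell$. Let $j\in I$, and let $k<j$ be outside $I$ or already settled at level $\ell$. If $\sigma(j)\in C_k$, then $(k,j,\ell')$ is a conflict for some $\ell'\ge\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first claim, we condition on the run up to the start of the scan or refinement of the level-$\ell$ block containing $k$. A call $\Locate(k,\lambda)$ leaves a singleton and so causes no conflict.

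In a scan we have $\ell=0$, and the only other possibility is a call $\Locate(k,\kappa)$. When a set of size $2a$ or $2a+1$ is halved, two given elements stay together with probability $\frac{a-1}{2a-1}$ or $\frac a{2a+1}$, respectively. Both values are below $\frac12$. Hence $\sigma(j)$ remains in $C_k$ with probability at most $2^{-\kappa}\le m_0^{-5}$.

In a refinement, the only other possibility is that $k$ is hit ten times. Let $m=m_\ell$ and let $h_t$ be the number of hits of $k$ in the first $t$ rounds. Put $Y_t:=m^{h_t/2}$ if $\sigma(j)\in C_k$ after these rounds, and $Y_t:=0$ otherwise. Whether a round hits $k$ depends only on which of $\sigma(1),\dots,\sigma(k)$ lie in $S$. Independently of this, $\sigma(j)$ lies in $S$ with probability at most $1/|A|\le m^{-1/2}$. So $(Y_t)$, stopped at the end of the loop, is a supermartingale with $Y_0\le1$. A conflict requires that its final value is $m^5$, which has probability at most $m^{-5}$ by Markov's inequality.

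For the second claim, recall that $C_k$ only shrinks. It thus suffices to find $\ell'\ge\ell$ such that $k$ has already been settled at level $\ell'$ and $j-k<m_{\ell'}^2$. If $k\in I$, take $\ell'=\ell$. Otherwise let $I'$ be the block of highest level that contains $k$ but not $j$, and let $\ell'\ge\ell$ be its level. The parent of $I'$ contains $k$ and $j$, so $j-k<m_{\ell'}^2$. This parent is a proper ancestor of $I$, and its children are processed from left to right. Hence $\Process(I')$ has returned, and (I2) applies.
\end{proof}

The next lemma counts the evaluations made by Algorithm~\ref{alg:hra} as written.

\begin{lemma}\label{lem:cost}
\begin{enumerate}
\item All backward steps of the run together take an expected number of $O(n/\lambda)$ evaluations.
\item For each block $I$, the expected number of evaluations made in $\Refine(I)$ outside backward steps is $O(|I|)$. Here we count zero if $I$ is not refined.
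\end{enumerate}
\end{lemma}

\begin{proof}
After the first call $\Locate(j,\cdot)$ we have $\sigma(j)\notin P_{j-1}$ for the rest of the run, so only this call can make backward steps for $j$. If it does, let $k$ be minimal with $\sigma(j)\in C_k$ at its start. There are then at most $j-k$ backward steps. By Lemma~\ref{lem:conflict}, some $(k,j,\ell)$ is a conflict, and so $j-k<m_\ell^2$. For given $j$ and $\ell$ there are fewer than $m_\ell^2$ triples $(k,j,\ell)$. The expected total number of backward steps is thus at most
\[
n\sum_{\ell\ge0}m_\ell^2\cdot m_\ell^2\cdot m_\ell^{-5}\le\frac{2n}{m_0}=\frac{2n}{\lambda^2}.
\]
Each of them costs $\lambda+1$ evaluations. This proves the first claim.

Now let $I$ have level $\ell$ and length $m=m_\ell$. Call a round of $\Refine(I)$ \emph{obstructed} if $\sigma(j)\notin U$ for some $j\in A$. In this case $\sigma(j)\in C_k$ for some $k\le\max I$ outside $A$. This $k$ has been settled, so $C_k$ is $k$-clean and $k<j$. By Lemma~\ref{lem:conflict}, the probability that there is an obstructed round is at most
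\[
m\sum_{\ell'\ge\ell}m_{\ell'}^2\cdot m_{\ell'}^{-5}\le2m^{-2}.
\]
A round that is not obstructed yields a hit with probability $1-(1-1/|A|)^{|A|}\ge\frac12$.

Call each of the $40m$ potential rounds \emph{good} if it is not executed, is obstructed, or yields a hit. Whatever happened before, a round is good with probability at least $\frac12$. By the Chernoff bound, there are more than $10m$ good rounds with probability at least $1-e^{-m}$. There are at most $10m$ hits, so in this case some round is obstructed or not executed. The probability that the loop ends with $|A|>\sqrt m$ is therefore at most $2m^{-2}+e^{-m}$. Since $\lambda\le\sqrt m$, the expected number of evaluations in question is at most
\[
40m+(\lambda+1)\bigl(\sqrt m+m(2m^{-2}+e^{-m})\bigr)=O(m).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first analyze Algorithm~\ref{alg:hra} as written. By Lemma~\ref{lem:cost} we may ignore the backward steps.

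Suppose that $i\le n/(m_0\kappa)$. Then $i\le\lfloor n/\lambda\rfloor$, so the first $i$ repairs flip exactly the positions $\sigma(r_1),\dots,\sigma(r_i)$. After them $f(x)=r_{i+1}-1$, and it suffices to consider the run up to this point. Call a block \emph{damaged} if it contains one of $r_1,\dots,r_i$. In this part of the run, a call $\Process(I)$ finds $f(x)<\max I$ if and only if $I$ is damaged. In particular, which blocks are scanned or refined does not depend on the random choices.

At most $i$ blocks are scanned, at a total cost of $O(im_0\kappa+i\lambda)=O(n)$. The recursion does not descend into undamaged blocks, so the undamaged blocks that are refined are pairwise disjoint. By Lemma~\ref{lem:cost} their expected cost is $O(n)$. The damaged blocks of level $\ell$ have total length at most $\min\{n,im_\ell\}$. Using Lemma~\ref{lem:cost} again, we obtain
\[
\E[T_i]=O\Bigl(n+\sum_{\ell<L}\min\{n,im_\ell\}\Bigr).
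\]
The levels with $m_\ell\le2n/i$ contribute at most $4n$ to the sum, because $m_\ell$ grows at least geometrically. As $\log m_\ell$ doubles from level to level, at most $\Lambda(n,i)$ levels satisfy $2n/i<m_\ell<n$. Hence $\E[T_i]=O(n\Lambda(n,i))$.

Suppose now that $i>n/(m_0\kappa)$. Then $\log(2n/i)=O(\log\log n)$ and so $\Lambda(n,i)=\Omega(\log\log n)$. Here we bound the cost of the entire run. Summing the bound of Lemma~\ref{lem:cost} over all blocks of the levels below $L$ gives $O(nL)$ for the refinements. The scans cost $O(n\kappa+\lfloor n/\lambda\rfloor\lambda)$. The total is $O(n\log\log n)=O(n\Lambda(n,i))$.

It remains to give the unbiased implementation. We represent each set $S$ by the search point $\xold\oplus S$. Complements, unions, intersections, differences, and the point $x\oplus S$ are then obtained by deterministic unbiased operators from $\xold$ and at most two other search points. Both kinds of random subsets are obtained by binary unbiased operators. The control flow, including the set $A$ of ranks, depends only on fitness values. Each operation costs one evaluation, so we have to count the operations.

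Only the long unions need attention. We store $P_0,\dots,P_{j-1}$ when working on rank $j$. After a backward step at $k$ we need $P_{k-1}\cup(C_k\cup\dots\cup C_{j-1})$. The first set is unchanged, and the second is accumulated with one union per step. At the end of \Locate{} we recompute $P_k,\dots,P_j$ with one union each. In $\Refine(I)$, the set $U$ starts as the complement of $P_{\min I-1}$ and loses one set $C_j$ whenever a rank leaves $A$. In the final loop we sweep over all of $I$ from left to right and recompute each $P_j$. This gives $O(1)$ operations for each evaluation counted above and $O(|I|)$ further operations for each refined block $I$. All bounds therefore persist.
\end{proof}

\subsection{Lower Bound for LeadingOnes}

We now show that each of the roughly $\Lambda(n,\delta)$ levels costs $\Omega(n)$ evaluations, whichever algorithm is used. The reason is the following. Let $M$ be much larger than $n/\delta$. By the time the best fitness has advanced $M$ ranks beyond a rank $j$, the algorithm must have learned $\Omega(\log M)$ bits about $\sigma(j)$, even if $\xold$ is correct there. On the other hand, an evaluation whose result lies $u$ ranks behind the best fitness reveals only $O(\log u)$ bits on average. An evaluation with $u>M$ comes too late to meet the demand of scale $M$, and one with $\log u$ much smaller than $\log M$ contributes little to it. So each evaluation is useful for essentially one scale.

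To make this precise, we fix the set $D$ and a deterministic algorithm, which may depend on $D$ and finds the optimum for every $\sigma$. We let $\sigma$ be uniformly random and $z=\xold\oplus\sigma(D)$. Write the $t$-th evaluated point, or \emph{query}, as $\xold\oplus S_t$, and let $J_t:=f(\xold\oplus S_t)+1$. The query \emph{passes} rank $j$ if $J_t>j$. Let $\tau(j)$ be the index of the first query that passes $j$. The optimization time is $T=\tau(n)$.

Let $B_{t,j}:=S_t$ for $j\in D$ and $B_{t,j}:=[n]\setminus S_t$ for $j\notin D$. Query $t$ is correct at rank $j$ if and only if $\sigma(j)\in B_{t,j}$. A permutation is therefore consistent with the first $t$ answers if and only if it maps each rank $j$ into
\[
V_j(t):=\bigcap_{s\le t:\,J_s>j}B_{s,j}\ \setminus\bigcup_{s\le t:\,J_s=j}B_{s,j},
\]
where an empty intersection is $[n]$. We define
\[
N_j(t):=|V_j(t)\setminus\sigma([j-1])|,\qquad G_{t,j}:=\ln\frac{N_j(t-1)}{N_j(t)},
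\]
and $G_{t,n+1}:=0$. The number $G_{t,j}$ is the information that query $t$ gives about rank $j$. We have $N_j(0)=n-j+1$ and $G_{t,j}\ge0$, and $G_{t,j}=0$ for $j>J_t$.

Our first lemma bounds the information supplied by a query. The product formula in its proof is from~\cite[proof of Theorem~2.2]{AAD19}, and we include the short argument.

\begin{lemma}\label{lem:supply}
Condition on the first $t-1$ answers, where $t\le T$, and let $p_j$ be the conditional probability of $J_t=j$. Then
\[
G_{t,J_t}\le\ln\frac1{p_{J_t}}\qquad\text{and}\qquad\E\Bigl[\sum_{j<J_t}G_{t,j}\Bigr]\le1.
\]
\end{lemma}

\begin{proof}
Call sets $V_1,\dots,V_n$ \emph{laminar} if for all $k<j$ the set $V_k$ is contained in $V_j$ or disjoint from it. Suppose that this holds and that $\sigma(j)\in V_j$ for all $j$. Let us choose a permutation $\pi$ with $\pi(j)\in V_j$ in the order $j=1,\dots,n$. The number of choices for $\pi(j)$ is $|V_j|-|\{k<j\mid V_k\subseteq V_j\}|$, regardless of the earlier choices. Hence there are $\prod_j|V_j\setminus\sigma([j-1])|$ such permutations.

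The sets $V_j(t)$ are laminar. Indeed, for $k<j$, all queries in the definition of $V_j(t)$ pass $k$, so none of them separates two elements of $V_k(t)$. Thus $\prod_jN_j(t)$ permutations are consistent with the first $t$ answers. Given the answers, $\sigma$ is uniform among the consistent permutations. It follows that $p_{J_t}=\exp(-\sum_jG_{t,j})$, which gives the first claim.

Let $q(j):=\sum_{k\ge j}p_k$. Consider the permutations that are consistent with the first $t-1$ answers and whose $t$-th answer is at least the observed one. They are described by the sets $V_j(t)$ for $j<J_t$ and $V_j(t-1)$ for $j\ge J_t$. These sets are laminar too, since $V_k(t)\subseteq V_k(t-1)$. Therefore $\sum_{j<J_t}G_{t,j}=\ln(1/q(J_t))$. By the definition of $q$ we have $\Pr[q(J_t)\le y]\le y$ for all $y\ge0$. Hence $\E[\ln(1/q(J_t))]\le\int_0^\infty e^{-s}\,ds=1$.
\end{proof}

The second lemma says that wrong ranks cannot be passed without learning about the correct ranks before them. We prove it at the end of this section.

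\begin{lemma}\label{lem:demand}
Let $j\notin D$ and $k\ge1$, and let $d_1,\dots,d_k\in D$ satisfy $j<d_1<\dots<d_k\le n/2$. Then
\[
\E[N_j(\tau(d_k))]\le(d_k-j+1)+(n-d_k)\min\Bigl\{\frac4k,\ \frac12+\frac1n\Bigr\}.
\]
\end{lemma}

The lower bound holds for the random perturbations used in the experiments of~\cite{BBD22}.

\begin{theorem}\label{thm:lower}
Let $1\le\delta\le n/2$ and $\xold\in\{0,1\}^n$. Let $z$ arise from $\xold$ by flipping a uniformly random set of $\delta$ positions, and let $\sigma$ be an independent uniformly random permutation. Then every unrestricted algorithm needs an expected number of $\Omega(n\Lambda(n,\delta))$ evaluations to find the optimum of $f_{z,\sigma}$, even if it is told $\delta$ and the set $D$ of wrong ranks.
\end{theorem}

\begin{proof}
The set $D$ is a uniformly random $\delta$-subset of $[n]$ and is independent of $\sigma$. By fixing the random choices of the algorithm, we may assume that it is deterministic with $\E[T]<\infty$. The two lemmas then apply conditionally on~$D$.

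\emph{A linear bound.} At most $T$ ranks occur among $J_1,\dots,J_T$. Every other rank $j$ satisfies
\[
1-\frac{N_j(T)}{N_j(0)}\le\ln\frac{N_j(0)}{N_j(T)}=\sum_{t\le T:\,J_t>j}G_{t,j}.
\]
By Lemma~\ref{lem:supply}, this implies
\begin{equation}\label{eq:linear}
\sum_{j=1}^n\E\Bigl[1-\frac{N_j(T)}{N_j(0)}\Bigr]\le2\E[T].
\end{equation}
Let $j\le n/4$. With probability at least $\frac12\cdot\frac{\lfloor n/2\rfloor-\lfloor n/4\rfloor}{n-1}\ge\frac1{10}$, the set $D$ avoids $j$ and contains a rank $d$ with $n/4<d\le n/2$. For such $D$, Lemma~\ref{lem:demand} with $k=1$ gives
\[
\E[N_j(0)-N_j(T)\mid D]\ge(n-d)\Bigl(\frac12-\frac1n\Bigr)\ge\frac n8.
\]
The $j$-th term in~\eqref{eq:linear} is thus at least $\frac1{80}$, and $\E[T]\ge\lfloor n/4\rfloor/160$.

\emph{The scales.} Let $b:=\lceil2n/\delta\rceil\ge4$ and $M_\ell:=b^{8\cdot2^\ell}$ for $\ell\ge0$. Let $K$ be the number of $\ell$ with $M_\ell\le\sqrt n$. From $b\le(2n/\delta)^2$ and $\log n\ge\frac12\log(2n)$ we get
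\begin{equation}\label{eq:K}
K\ge\log\frac{\log n}{16\log b}\ge\Lambda(n,\delta)-7.
\end{equation}
We estimate from both sides the expectation of
\[
\Phi:=\sum_{\ell=0}^{K-1}\ \sum_{j\le n/4}\ \frac1{\ln M_\ell}\sum_{t\le\tau(j+M_\ell)}G_{t,j}.
\]

\emph{The information needed.} Fix $j\le n/4$ and $M=M_\ell\le\sqrt n$, and note that $j+M\le n/2$. We have $j\notin D$ with probability at least $\frac12$. Given this, the number of wrong ranks among $j+1,\dots,j+M$ is hypergeometric with a mean $\mu\ge2M/b\ge8$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $\mu/2\ge M/b$ with probability at least $\frac12$. With probability at least $\frac14$, the set $D$ therefore allows us to apply Lemma~\ref{lem:demand} with $k=M/b$ and $d_k\le j+M$. For such $D$,
\[
\E\Bigl[\frac{N_j(\tau(j+M))}{N_j(0)}\Bigm|D\Bigr]\le\frac{2(M+1)}n+\frac{4b}M\le\frac{4+4b}M\le\frac{b^4}M\le M^{-1/2}.
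\]
Jensen's inequality yields $\E[\sum_{t\le\tau(j+M)}G_{t,j}\mid D]\ge\frac12\ln M$. All terms of $\Phi$ are nonnegative, so
\begin{equation}\label{eq:need}
\E[\Phi]\ge\tfrac18K\lfloor n/4\rfloor.
\end{equation}

\emph{The information supplied.} Let $F_t:=\max\{J_1,\dots,J_t\}$ and $F_0:=0$. For integers $u$ put
\[
g(u):=\frac2{\ln\max\{u,M_0\}}\le1.
\]
If $t\le\tau(j+M_\ell)$, then $M_\ell\ge F_{t-1}-j$. Since $\ln M_\ell$ doubles with each increase of $\ell$, the total coefficient of $G_{t,j}$ in $\Phi$ is at most $g(F_{t-1}-j)$. Hence
\[
\Phi\le\sum_{t\le T}\Bigl(\sum_{j<J_t}G_{t,j}+g(F_{t-1}-J_t)\,G_{t,J_t}\Bigr).
\]
We condition on $D$ and the first $t-1$ answers, where $t\le T$, and write $F=F_{t-1}$. By Lemma~\ref{lem:supply}, the inner sum has expectation at most $1$. For the other term let $c_j:=(|F-j|+2)^{-2}$, so that $\sum_jc_j\le2$. From $\ln y\le y$ we get $p_j\ln(1/p_j)\le c_j+p_j\ln(1/c_j)$. Lemma~\ref{lem:supply} now gives
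\[
\E[g(F-J_t)\,G_{t,J_t}]\le2+\sum_jp_j\cdot2\ln(|F-j|+2)\,g(F-j).
\]
For $j\le F$ the factor after $p_j$ is at most $8$, because $u+2\le\max\{u,M_0\}^2$ for $u\ge0$. For $j>F$ it is at most $2+2(j-F)$. The right-hand side is thus at most $10+2\E[F_t-F_{t-1}]$. Summing over $t$ and using $F_T=n+1$, we obtain
\begin{equation}\label{eq:have}
\E[\Phi]\le11\E[T]+2(n+1).
\end{equation}

By~\eqref{eq:K}, \eqref{eq:need}, and~\eqref{eq:have} we have $n\Lambda(n,\delta)=O(\E[T]+n)$. By the linear bound this is $O(\E[T])$.
\end{proof}

It remains to prove Lemma~\ref{lem:demand}. A query that passes a wrong rank $d>j$ flips $\sigma(d)$ and thereby excludes it as a candidate for $\sigma(j)$. Until it is excluded, $\sigma(d)$ cannot be told apart from any other candidate of larger rank. So whenever $\sigma(d)$ is still a candidate, on average half of these other candidates are excluded no later than it is.

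\begin{proof}[Proof of Lemma~\ref{lem:demand}]
Put $d_0:=j$. For $0\le s\le k$ let
\[
W_s:=[n]\setminus\bigcup\{S_t\mid t\le\tau(d_s),\ J_t>j\},\qquad \rho_s:=\frac{|W_s\setminus\sigma([d_s])|}{n-d_s}.
\]
The sets $W_s$ decrease with $s$. All answers before time $\tau(d_s)$ are determined by $\sigma(1),\dots,\sigma(d_s)$, and so is the fact that query $\tau(d_s)$ passes $d_s$. Hence $W_s$ depends only on these values, and
\[
a_s:=\Pr[\sigma(n)\in W_s]=\E[\rho_s].
\]
Since $j\notin D$, we have $V_j(\tau(d_k))\subseteq W_k$ and thus $N_j(\tau(d_k))\le(d_k-j+1)+(n-d_k)\rho_k$. It suffices to show that $a_k\le\min\{\frac4k,\frac12+\frac1n\}$.

Fix $s\in[k]$, and let $\mathcal E$ be the event that both $\sigma(d_s)$ and $\sigma(n)$ lie in $W_{s-1}$. Write $R=n-d_{s-1}\ge n/2$. Given $\sigma(1),\dots,\sigma(d_{s-1})$, these two positions are a uniformly random pair of distinct elements among the remaining $R$ positions. Therefore
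\[
\Pr[\mathcal E]=\E\Bigl[\frac{R\rho_{s-1}(R\rho_{s-1}-1)}{R(R-1)}\Bigr]\ge\E\Bigl[\rho_{s-1}^2-\frac{\rho_{s-1}}R\Bigr]\ge a_{s-1}^2-\frac{2a_{s-1}}n.
\]

Let $\sigma'$ arise from $\sigma$ by exchanging the values $\sigma(d_s)$ and $\sigma(n)$. This does not change $W_{s-1}$, so $\mathcal E$ splits into pairs $\{\sigma,\sigma'\}$. Consider such a pair. In the run on $\sigma$, let $t$ be the first query that passes $j$ and flips at least one of the two exchanged positions. Query $\tau(d_s)$ has these properties because $d_s\in D$. So $t$ exists and $t\le\tau(d_s)$.

Each earlier query either fails to pass $j$ or flips neither of the two positions. In both cases it has the same answer under $\sigma$ and $\sigma'$. The two runs thus make the same first $t$ queries, and the same ones among them pass $j$. So $t$ has the same meaning in the run on $\sigma'$, and $t\le\tau(d_s)$ holds there as well. The set $S_t$ contains $\sigma(n)$ or $\sigma'(n)$. In at least one of the two runs, the position of rank $n$ therefore lies in $W_{s-1}\setminus W_s$. This shows $a_{s-1}-a_s\ge\frac12\Pr[\mathcal E]$, and hence
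\[
a_s\le a_{s-1}-\tfrac12a_{s-1}^2+\tfrac1na_{s-1}.
\]

For $s=1$ this gives $a_k\le a_1\le\frac12+\frac1n$. If $a_k\le4/n$, then also $a_k\le4/k$. Otherwise all $a_s$ exceed $4/n$, so that $a_s\le a_{s-1}-\frac14a_{s-1}^2$ and thus $1/a_s\ge1/a_{s-1}+\frac14$ for all $s\in[k]$. Again $a_k\le4/k$.
\end{proof}

\section{Re-Optimizing with Mutation Only}
\label{sec:mutation}

The \rea creates all offspring by standard bit mutation, which flips each bit independently with probability $1/n$. We show that the factor $\gamma$ can be removed with this operator alone, whereas the factor $\delta$ cannot be removed by any unary unbiased algorithm.

\subsection{Upper Bound for Strict Selection}

The \emph{strict} \oea starts with $x=\xold$. In each iteration it creates $y$ from $x$ by standard bit mutation, and it replaces $x$ by $y$ if $f(y)>f(x)$. The quadratic lower bound of~\cite{DDN19} is for the variant that also accepts equal fitness. The strict variant can still spoil correct bits in its improving steps, and correcting these can spoil further bits. This cascade turns out to cost only a constant factor. The proof uses visit probabilities of fitness levels, as in~\cite{DK21}.

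\begin{theorem}\label{thm:strict}
For every \leadingones function $f_{z,\sigma}$, every $\xold$, and every $i\in[H(\xold,z)]$, the strict \oea satisfies $\E[T_i]\le e^2in$.
\end{theorem}

\begin{proof}
For $j\in[n]$ let $v_j$ be the probability that the current solution ever has fitness $j-1$. If $j\notin D$, this requires that $\sigma(j)$ was flipped in an accepted step from some fitness $k-1$ with $k<j$. There is at most one accepted step from each fitness. Acceptance at fitness $k-1$ depends only on the bits of rank at most $k$, so the accepted step flips $\sigma(j)$ with probability $1/n$. Hence
\[
v_j\le\mathbf 1_{j\in D}+\frac1n\sum_{k<j}v_k.
\]
By induction, $\sum_{k\le j}v_k\le(1+\frac1n)^{j-1}|D\cap[j]|\le e\,|D\cap[j]|$. For $j=r_{i+1}-1$ this says that in expectation at most $ei$ fitness values below the target are visited. Each is left with probability at least $\frac1n(1-\frac1n)^{n-1}\ge\frac1{en}$ per iteration, and the claim follows.
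\end{proof}

This bound is smaller than $2e(\gamma+1)in$ for every $\gamma\ge1$, and it does not restrict~$i$.

\subsection{Lower Bound for Unary Unbiased Algorithms}

For the matching lower bound we apply the argument of Lehre and Witt~\cite{LW12} to the last $\delta$ ranks.

\begin{theorem}\label{thm:unary}
Let $\delta\in[n]$. For every unary unbiased algorithm there is an instance with $H(\xold,z)\le\delta$ on which the expected re-optimization time is $\Omega(\delta n)$.
\end{theorem}

\begin{proof}
We may assume $\delta\le n/2$. Let $\sigma$ be the identity. Let $z$ agree with $\xold$ in the first $n-\delta$ positions and be uniformly random in the others. Define $\hat f(y):=\max\{f(y),f(y\oplus[n])\}$, and call the largest $\hat f$-value of the search points so far, including $\xold$, the \emph{record}. The optimum has $\hat f$-value~$n$.

Fix $j>n-\delta$ and consider the first search point $y$ with $\hat f(y)\ge j-1$. All earlier fitness values are below $j-1$, so $y$ is determined by $z_1,\dots,z_{j-1}$ and the random choices of the algorithm. Since $z_j$ is independent of these, $\hat f(y)=j-1$ with probability~$\frac12$.

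While the record is $j-1$, every possible parent differs from $z$ in some number $d\in[j-1]$ of the first $j$ positions. To raise the record, the operator has to flip, among the first $j$ positions, exactly these $d$ or exactly the other $j-d$. The distribution of the flipped set is invariant under permutations of the positions, so this has probability at most $2/\binom jd\le2/j$. (Sampling a uniformly random point is a special case of such an operator.)

The expected number of evaluations made while the record is $j-1$ is thus at least $\frac12\cdot\frac j2\ge\frac n8$. Summing over the $\delta$ values of $j$ gives $\delta n/8$ for the random $z$, and hence for some fixed~$z$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have determined how much an old solution at distance $\delta$ helps on \leadingones. The optimal re-optimization time is $\Theta(\delta n)$ with unbiased mutation alone, and $\Theta(n\Lambda(n,\delta))$ with three parents or without any restriction. The latter stays linear for perturbations of up to $n^{1-\eps}$ bits. The HRA achieves this by using exact fitness values and $O(n)$ stored search points. We leave open what is possible with two parents, and how close a general-purpose heuristic with a small population can come.

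\begin{thebibliography}{99}

\bibitem{AAD19}
P.~Afshani, M.~Agrawal, B.~Doerr, C.~Doerr, K.~G. Larsen, and K.~Mehlhorn.
The query complexity of a permutation-based variant of Mastermind.
\emph{Discrete Applied Mathematics}, 260:28--50, 2019. arXiv:1812.08480.

\bibitem{ABD20}
D.~Antipov, M.~Buzdalov, and B.~Doerr.
First steps towards a runtime analysis when starting with a good solution.
In \emph{Proc.\ PPSN}, 2020. arXiv:2006.12161.

\bibitem{BBD22}
N.~Bulanova, A.~Buzdalova, and C.~Doerr.
Fast re-optimization of LeadingOnes with frequent changes.
In \emph{Proc.\ IEEE CEC}, 2022. arXiv:2209.04391.

\bibitem{DDN19}
B.~Doerr, C.~Doerr, and F.~Neumann.
Fast re-optimization via structural diversity.
In \emph{Proc.\ GECCO}, pages 233--241, 2019. arXiv:1902.00304.

\bibitem{DJK11}
B.~Doerr, D.~Johannsen, T.~K\"otzing, P.~K. Lehre, M.~Wagner, and C.~Winzen.
Faster black-box algorithms through higher arity operators.
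In \emph{Proc.\ FOGA}, pages 163--172, 2011. arXiv:1012.0952.

\bibitem{DK21}
B.~Doerr and T.~K\"otzing.
Lower bounds from fitness levels made easy.
In \emph{Proc.\ GECCO}, 2021. arXiv:2104.03372.

\bibitem{DW12}
B.~Doerr and C.~Winzen.
Black-box complexity: Breaking the $O(n\log n)$ barrier of LeadingOnes.
arXiv:1210.6465, 2012.

\bibitem{DJW06}
S.~Droste, T.~Jansen, and I.~Wegener.
Upper and lower bounds for randomized search heuristics in black-box optimization.
\emph{Theory of Computing Systems}, 39:525--544, 2006.

\bibitem{LW12}
P.~K. Lehre and C.~Witt.
Black-box search by unbiased variation.
\emph{Algorithmica}, 64:623--642, 2012.

\bibitem{PD06}
M.~P\u{a}tra\c{s}cu and E.~D. Demaine.
Logarithmic lower bounds in the cell-probe model.
\emph{SIAM Journal on Computing}, 35:932--963, 2006.

\end{thebibliography}

\end{document}
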